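# On Profile Likelihood With Few Complete Observations

Claude

*Autonomous unpublished manuscript*

We study the profile likelihood of a regression model whose covariate, of unspecified distribution, is observed for $m$ subjects and missing completely at random for $N$ others. We allow $m/N\to0$. We assume identifiability from the complete data, moment and differentiability conditions, and a covering condition on any support points allowed besides the observed ones. Then the log profile likelihood has its usual quadratic expansion if $m/N^{4/7}\to\infty$. This condition is sharp over sequences of models. If the covariate lies in a cube and enters the likelihood infinitely smoothly, then $m\ge N^{1/2+\varepsilon}$ suffices. If in addition its density is bounded below and the efficient information is of order $N$, then $m\ge N^{\varepsilon}$ suffices.

KEY WORDS: Effective dimension, leave-one-out, likelihood ratio statistic, missing covariate, semiparametric mixture, validation sample.

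## 1. INTRODUCTION

A covariate that is expensive to measure is often recorded on a small validation sample only. Suppose that we have $m$ complete observations $(Y_i^C,Z_i)$ and, independently, $N\ge m$ reduced observations $Y_j$, whose covariate is missing. The covariate has the same unknown distribution $\eta$ in both samples. Given $Z=z$, the responses have densities $p_\theta(\cdot|z)$ and $q_\theta(\cdot|z)$, which usually coincide. The profile likelihood for $\theta\in\Theta\subset\mathbb R^d$ is

$$\mathrm{pl}(\theta)=\sup_\eta\ \prod_{i=1}^m p_\theta(Y_i^C|Z_i)\,\eta\{Z_i\}\ \prod_{j=1}^N\int q_\theta(Y_j|z)\,d\eta(z). \tag{1.1}$$

The supremum is over the probability measures on $\{Z_1,\dots,Z_m\}\cup\mathcal Z^+$, for a given set $\mathcal Z^+$. Both the empty set and the whole covariate space are in use.

Murphy and Van der Vaart (2000, Section 4.2) obtain a quadratic expansion of such a profile likelihood when $m$ and $N$ are comparable. For $m=0$ the model is a semiparametric mixture, the class that they single out as hardest for their method. This raises the question of how many complete observations the expansion needs.

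*Example: Logistic Regression With a Surrogate.* In the prospective model of Roeder, Carroll and Lindsay (1996), $Y$ consists of a disease indicator, which is a logistic regression on $e^Z$, and a surrogate, which is a normal linear regression on $Z$. The two are independent given $Z$. A shift of $Z$ can be absorbed in the coefficients, so the reduced sample alone does not identify $\theta$.

The theory of (1.1) and its two-phase variants has been developed for sampling fractions bounded away from zero. See Van der Vaart (1994), Murphy and Van der Vaart (2001), Breslow, McNeney and Wellner (2003), and Song, Zhou and Kosorok (2009). The direct expansion of Hirose (2016) requires more complete than reduced observations. Vanishing fractions have been treated for specially constructed estimators, for instance by Zhang, Chakrabortty and Bradic (2023), but we know of no such result for (1.1).

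Let $S$ be the efficient score of the whole sample at the true value $(\theta_0,\eta_0)$, and let $J$ be its covariance matrix. The eigenvalues of $J$ may have different orders, between $m$ and $N$. Write $\delta=\theta-\theta_0$ and $|\delta|_J^2=\delta^TJ\delta$. Under the conditions of Section 3 we prove that, for every fixed $M$ and every $M_m\to\infty$,

$$J^{-1/2}S\rightsquigarrow N(0,I), \tag{1.2}$$

$$\sup_{|\delta|_J\le M}\Big|\log\frac{\mathrm{pl}(\theta)}{\mathrm{pl}(\theta_0)}-\delta^TS+\tfrac12\delta^TJ\delta\Big|\xrightarrow{P}0, \tag{1.3}$$

$$\sup_{|\delta|_J\ge M_m}\log\frac{\mathrm{pl}(\theta)}{\mathrm{pl}(\theta_0)}\xrightarrow{P}-\infty. \tag{1.4}$$

There are three regimes.

- With no smoothness in the covariate, $m/N^{4/7}\to\infty$ suffices. For $m\asymp N^{4/7}$ there are sequences of models in which the likelihood ratio statistic has a noncentral limit, even though $J\asymp N$.
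- If $Z$ lies in a cube and $q_\theta$ has dominated $z$-derivatives of all orders, then $m\ge N^{1/2+\varepsilon}$ suffices, while $m=N^{1/2}$ does not in general. The positive result covers the preceding example when $Z$ is bounded.
- If moreover $\eta_0$ has a density bounded below and $J\asymp N$, then $m\ge N^\varepsilon$ suffices. This applies when the mixture itself has positive efficient information, whether or not it has a least favorable submodel.

**Corollary 1.1.** *If (1.2)–(1.4) hold and $\hat\theta$ maximizes* $\mathrm{pl}$, *then $J^{1/2}(\hat\theta-\theta_0)=J^{-1/2}S+o_P(1)$, and $2\log(\mathrm{pl}(\hat\theta)/\mathrm{pl}(\theta_0))\rightsquigarrow\chi^2_d$.*

**Proof.** By (1.4), $|\hat\theta-\theta_0|_J=O_P(1)$. Complete the square in (1.3), compare $\hat\theta$ with $\theta_0+J^{-1}S$, and use (1.2). ∎

The exponent $4/7$ has an informal explanation. The reduced sample perturbs each weight $m\hat\eta\{Z_i\}$ by an amount with variance up to $v\approx N/m^2$. The resulting bias cancels at the orders $v$ and $v^{3/2}$, but not at the order $v^2$. It competes with the sampling error $m^{-1/2}$, and $v^2=m^{-1/2}$ means $m=N^{4/7}$.

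The first cancellation is the analogue of the small bias of empirical likelihood found by Newey and Smith (2004). Our proof uses a sandwich, as do Murphy and Van der Vaart (2000), but its upper half comes from the convex duality of Lindsay (1983) and Owen (1988). In place of Donsker and no-bias conditions we use a leave-one-out argument, in the spirit of Efron and Stein (1981) and El Karoui et al. (2013).

Section 2 describes the efficient score, Section 3 contains the theorems and their proofs, and Section 4 gives examples and counterexamples. Limits are taken as $m\to\infty$. The sample spaces, the densities, $\eta_0$ and $\mathcal Z^+$ may depend on $m$. The set $\Theta$ is fixed, compact and convex, and $\theta_0$ is a fixed interior point. We write $Pf=\int f\,dP$, use dots for $\theta$-derivatives, and let $c,C$ denote positive constants free of $m$.

## 2. LEAST FAVORABLE DIRECTIONS

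Let $Q$ be the true distribution of $Y_j$ and $q_0$ its density. Define

$$k_\theta(y,z)=\frac{q_\theta(y|z)}{q_0(y)},\qquad A_\theta h=\int k_\theta(\cdot,z)h(z)\,d\eta_0(z),\qquad \mu_\theta=A_\theta1-1,\qquad \ell=\dot\mu_{\theta_0}.$$

We pool $Z_1,\dots,Z_m,Y_1,\dots,Y_N$ into a list $X_1,\dots,X_n$ in the disjoint union of the spaces $\mathcal Z$ and $\mathcal Y$. A function on one part is extended by zero to the other. Put

$$\Lambda=m\eta_0+NQ,\qquad \mathbb M\phi=\sum_a\phi(X_a)-\Lambda\phi.$$

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\Lambda)$. We also regard $\phi$ as the vector $(\phi(X_a))$, with Euclidean norm $|\phi|_n$.

For fixed $\theta$, define

$$\kappa(y,z)=-\kappa(z,y)=\big(k_\theta(y,z)-\mu_\theta(y)\big)/m,$$

and let $\kappa=0$ when both arguments lie in the same part. The function $m\kappa(y,z)$ integrates to one in $y$ under $Q$, and in $z$ under $\eta_0$. Write $\kappa_x=\kappa(x,\cdot)$. For a signed measure $\nu$ let $K\nu(x)=\nu\kappa_x$, and for a function let $K\phi=K(\phi\Lambda)$. Since $K$ is skew-adjoint, we may define

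$$\tilde\phi=(I-K)^{-1}\phi,\qquad\text{and then}\qquad \|\tilde\phi\|\le\|\phi\|,\quad \langle\phi,\tilde\phi\rangle=\|\tilde\phi\|^2. \tag{2.1}$$

If $\phi$ vanishes on $\mathcal Z$, then integrating $\tilde\phi=\phi+K\tilde\phi$ over each part gives

$$Q\tilde\phi=\frac mn\,Q\phi,\qquad \eta_0\tilde\phi=-\frac Nn\,Q\phi. \tag{2.2}$$

At $\theta_0$, the path $(1+th)\,d\eta_0$ has score $\mathbb M(h+Kh)$. The function $\tilde\ell$ equals $\ell+h+Kh$ for $h=\tilde\ell1_{\mathcal Z}$. It is orthogonal to $h'+Kh'$ for every $h'$ on $\mathcal Z$, because $\langle\tilde\ell,h'+Kh'\rangle=\langle\ell,h'\rangle=0$. Thus $\tilde\ell1_{\mathcal Z}$ is the least favorable direction. If $S_C$ is the $\theta$-score of the complete sample and $I_C$ its information per observation, then

$$S=S_C+\mathbb M\tilde\ell,\qquad |\delta|_J^2=m\,\delta^TI_C\delta+\|\delta^T\tilde\ell\|^2. \tag{2.3}$$

Roughly, the number of directions in which the reduced sample is more informative about $\eta$ than the complete sample is the *effective dimension* (cf. Zhang, 2005)

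$$D=\sup_\theta\ \mathrm{tr}\,\big[A_\theta^*A_\theta\,(A_\theta^*A_\theta+(m/N)I)^{-1}\big],$$

where $A_\theta$ acts from $L_2(\eta_0)$ to $L_2(Q)$. We have $D\ge1/2$. For any operators $A'_\theta$ of rank at most $r$, the singular value decomposition gives

$$D\le r+\frac Nm\sup_\theta\|A_\theta-A'_\theta\|_{HS}^2. \tag{2.4}$$

The kernel $m\kappa(y,z)$ fixes the constants and acts as $A_\theta$ on functions of mean zero. Hence

$$\int\|\tilde\kappa_x\|^2\,d\Lambda(x)=\mathrm{tr}\,\big[K^*K(I+K^*K)^{-1}\big]\le2(D+1)\le6D. \tag{2.5}$$

## 3. MAIN RESULTS

In the following conditions, $B$ and $p_0$ are constants.

**(A)** The map $\theta\mapsto\log p_\theta$ is three times continuously differentiable. These derivatives and $p_\theta/p_{\theta_0}$ are bounded, uniformly in $\theta$, by a function with fourth moment at most $B$. Furthermore, $\mathrm E\log(p_{\theta_0}/p_\theta)\ge\|\delta\|^2/B$.

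**(B)** The map $\theta\mapsto k_\theta(y,z)$ is twice continuously differentiable. It and its two derivatives are bounded by a function $F(y)\ge1$ with $QF^{p_0}\le B$.

**(C)** There is a set of at most $m^B$ points such that every $z\in\mathcal Z^+$ has a point $z'$ in this set with $|k_\theta(y,z)-k_\theta(y,z')|\le F(y)/m$ for all $y$ and $\theta$.

Condition (C) is void if $\eta$ is confined to the observed covariates.

**Theorem 3.1.** *For every $\tau>0$ there is a $p_0$ such that the following holds. If (A)–(C) are satisfied, $m\le N\le m^{2-\tau}$, and*

$$N^3D/m^6\to0,$$

*then (1.2)–(1.4) are true. In particular, they are true under (A)–(C) whenever $m\le N=o(m^{7/4})$.*

The last assertion follows from the first because $D\le CN/m$, by (2.4) with $r=0$.

**Theorem 3.2.** *For every $\tau>0$ there is a $p_0$ such that the following holds. Assume (A) and (B). Let $\mathcal Z$ be a fixed cube on which $\eta_0$ has a density at least $1/B$. For every $s$, let the $z$-derivatives of $k_\theta$ of order at most $s$ be bounded by $B_sF$, for a constant $B_s$. If $J\ge(N/B)I$ and $N^\tau\le m\le N$, then (1.2)–(1.4) are true, for every choice of $\mathcal Z^+$.*

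We begin with two reductions. Let $n_i$ be the multiplicity of $Z_i$ in the sample. Up to a term free of $\theta$, we have $\log\mathrm{pl}=L+\Phi$, where $L(\theta)=\sum_i\log(p_\theta/p_{\theta_0})(Y_i^C|Z_i)$ and

$$\Phi(\theta)=\sup_\eta\Big\{\sum_i\log\frac{m\eta\{Z_i\}}{n_i}+\sum_j\log\int k_\theta(Y_j,z)\,d\eta(z)\Big\}.$$

By standard parametric arguments, (A) implies that $cI\le I_C\le CI$ and that, uniformly in $\theta$,

$$\begin{aligned}L(\theta)&\le O_P(1)-cm\|\delta\|^2,\\ L(\theta)&=\delta^TS_C-\tfrac12m\,\delta^TI_C\delta+O_P\big(\sqrt m\|\delta\|^2+m\|\delta\|^3\big).\end{aligned} \tag{3.1}$$

Next, take $\tau\le1/3$ without loss of generality, and put $\alpha=\tau/100$. We may assume that $F\le m^\alpha$ and $QF^2\le C$. To see this, attach an independent uniform variable to $Y$. Consider the event that $F>m^\alpha$ or that this variable is below $N^{-10}$. On this event, replace $k_\theta(\cdot,z)$ and $F$ by their $Q$-averages over it. For large $p_0$, the integral of $F^2$ over the event is $O(N^{-10})$, so the average of $F$ is bounded.

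This replacement preserves the bounds in terms of $F$ and does not increase $D$. With probability tending to one, it leaves the likelihood unchanged. It changes $\ell$ and $K$ by $O(N^{-9/2})$ in norm, and hence $\tilde\ell$ by $O(N^{-4})$. The effect on $S$ and $J$ is negligible.

### 3.1. Proof of Theorem 3.1

Define

$$v=\max(N/m^2,\ m^{-1/3}),\qquad \epsilon=(v^3D)^{1/2}+v^{1/4}.$$

Then $m^{25\alpha}\sqrt v\le v^{1/4}$. Also $\epsilon\to0$, because $v^3D\le N^3D/m^6+Cv$. Let $v(z)=v$ on $\mathcal Z$ and $v(y)=m^{2\alpha-1}$ on $\mathcal Y$.

We write $U=O_*(a)$ if $(\mathrm E|U|^p)^{1/p}\le C_pa$ for every $p$. An event has *high probability* if its complement has probability $O(m^{-A})$ for every $A$. The variables below are bounded by powers of $m$, times $\|\phi\|_\infty$ when they are linear in a function $\phi$. Hence such complements can be ignored in moment bounds.

By Hoeffding's inequality, $\sum_jF(Y_j)^2\le Cm^2v$ with high probability. On this event, for all $x$ and $x'$,

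$$|\kappa(x,x')|\le C\sqrt{v(x)v(x')},\qquad \|\kappa_x\|^2+|\kappa_x|_n^2\le Cv(x). \tag{3.2}$$

It follows that $\|\tilde\phi\|_\infty\le\|\phi\|_\infty+C\sqrt v\|\tilde\phi\|$. Put $[\phi]=\|\tilde\phi\|+\|\phi\|_\infty$. For nonrandom $\psi$,

$$\begin{aligned}|\mathbb M\psi|+|\psi|_n&=O_*(\|\psi\|+\|\psi\|_\infty),\\ |K(\psi\mathbb M)|_n&=O_*\big(\sqrt v(\|\psi\|+\|\psi\|_\infty)\big).\end{aligned} \tag{3.3}$$

The first line is Rosenthal's inequality. For the second, condition on one sample. The coordinates of $K(\psi\mathbb M)$ at that sample form a centered sum of independent vectors, of lengths at most $C\sqrt v|\psi(X_a)|$. Apply the Marcinkiewicz–Zygmund inequality in Hilbert space.

Choose a smooth function $W$ on $\mathbb R$ with $W(t)=1/(1+t)$ for $|t|\le1/2$, $-C\le W'\le-c$, and $W''$ bounded. Define weights $w\in\mathbb R^n$, a signed measure $\rho$ and a function $f$ by

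$$\rho\phi=\sum_aw_a\phi(X_a)-\Lambda\phi,\qquad f=K\rho,\qquad w_a=W\big(f(X_a)\big). \tag{3.4}$$

Let $\hat K$ be the skew-symmetric matrix $(\kappa(X_a,X_b))$. The system (3.4) states that

$$K\mathbb M+\hat K(w-1)-W^{-1}(w)=0 \tag{3.5}$$

on the sample. The left side is a strongly monotone function of $w$. Hence there is a unique solution, which is Lipschitz in $\theta$ with constant $m^C$.

Write $w_i$ for the weight of $Z_i$ and $u_j$ for that of $Y_j$. If $|f|\le1/2$ on the sample, then

$$\frac1{u_j}=\sum_i\kappa(Y_j,Z_i)w_i,\qquad \frac1{w_i}=\frac nm-\sum_j\kappa(Y_j,Z_i)u_j. \tag{3.6}$$

These are the likelihood equations for $\eta$ with $\mu_\theta$ removed from the kernel. They imply that $\sum_iw_i=m$. They also say that $(w_i)$ is a stationary point of

$$\sum_i\log w_i+\sum_j\log\sum_i\kappa(Y_j,Z_i)w_i-\frac nm\sum_i(w_i-1).$$

The stationary value is $\Psi(\theta)=\sum_i\log w_i-\sum_j\log u_j$. Its gradient is therefore

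$$T=\sum_{i,j}w_iu_j\,\dot\kappa(Y_j,Z_i).$$

The following lemma, proved in Section 3.2, takes the place of the no-bias condition.

**Lemma 3.3.** *There is an $\epsilon_0=\epsilon_0(B,\tau)>0$ such that, if $\epsilon\le\epsilon_0$ and $m$ is large, then uniformly in $\theta$, $x$ and bounded $\phi$:*

(i) $f(x)=O_*(\sqrt{v(x)})$, *also conditionally on $X_a=x$;*

(ii) $\rho\phi=\mathbb M\tilde\phi+\mathrm E\rho\phi+O_*(\sqrt v[\phi])$, *and* $|\mathrm E\rho\phi|\le C\epsilon\|\tilde\phi\|$;

(iii) $T=\mathrm ET+O_*(m^\alpha\sqrt{mv})$, *and* $\|\mathrm ET\|\le C\epsilon\sqrt m$.

Put $\mu=\mu_\theta$, $\psi=\tilde\mu$, $\lambda=\|\psi\|$ and $r=1+\lambda+\|\mu\|_\infty$. Apply the lemma, (3.3) and Markov's inequality on a grid in $\Theta$ of polynomial size. With high probability, simultaneously for all $\theta$,

$$\begin{gathered}|f|\le Cm^\alpha\sqrt v\ \text{ on the sample and on }\mathcal Z^+,\\ |\Psi(\theta)-\Psi(\theta_0)|\le C\epsilon\sqrt m\|\delta\|,\qquad |\rho\mu-\mathbb M\psi|\le C\epsilon r,\\ |\mathbb M\psi|+|\mathbb M(\psi1_{\mathcal Z})|\le m^\alpha r,\qquad |K(\psi\mathbb M)|_n\le m^\alpha\sqrt v\,r,\\ |\mathbb M\psi^2|+|\mathbb M(\mu\psi)|\le m^\alpha r\,(\|\mu\|_\infty+\sqrt v\,r).\end{gathered} \tag{3.7}$$

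For the bound on $\mathcal Z^+$ we use (C), which gives $|f(z)-f(z')|\le Cv$.

*Upper bound.* Let $u'_j>0$ be such that $g(z)=n/m-m^{-1}\sum_ju'_jk_\theta(Y_j,z)$ is positive at all admissible support points. Apply $\log a\le ab-1-\log b$ to each term of $\Phi$, with $b=g(Z_i)$ or $b=u'_j$. This gives

$$\Phi(\theta)\le-\sum_i\log g(Z_i)-\sum_j\log u'_j.$$

Choose $u'_j=u_j-s\psi(Y_j)$ for some $s\ge0$, and put

$$t=\sum_ju'_j\mu(Y_j)=\rho\mu-s\lambda^2-s\,\mathbb M(\mu\psi).$$

Then $g=1+f+e$, where on $\mathcal Z$

$$e=-s\psi-sK(\psi\mathbb M)-t/m,\qquad |e|\le Cs\sqrt v\,|\psi|_n+|t|/m.$$

Consequently,

$$\Phi(\theta)-\Psi(\theta)\le-\sum_i\log\big(1+w_ie(Z_i)\big)-\sum_j\log\big(1-s\psi(Y_j)/u_j\big). \tag{3.8}$$

By (3.6), the linear terms in the expansion of the right side add up exactly to $t$.

*Lower bound.* Let $w'_i=w_i+\psi(Z_i)$, assumed positive, and take $\eta$ proportional to these weights. By (2.2), their average is $\bar w'=1+\mathbb M(\psi1_{\mathcal Z})/m$. Furthermore, $m^{-1}\sum_iw_i'k_\theta(Y_j,Z_i)=1/u_j+e'(Y_j)$, where

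$$e'=\psi+K(\psi\mathbb M)+(\bar w'-1)\mu.$$

Since $\log\bar w'\le\bar w'-1$, we obtain

$$\Phi(\theta)-\Psi(\theta)\ge\sum_i\log\Big(1+\frac{\psi(Z_i)}{w_i}\Big)+\sum_j\log\big(1+u_je'(Y_j)\big)-\frac nm\sum_i\psi(Z_i). \tag{3.9}$$

By (3.6), the linear terms add up to $\bar w'\rho\mu$. At $\theta_0$ the two bounds show that $\Phi(\theta_0)=\Psi(\theta_0)$.

*Local expansion.* We have $\|\mu-\delta^T\ell\|\le C\sqrt N\|\delta\|^2$ and $\|K_\theta-K_{\theta_0}\|\le C\sqrt{N/m}\,\|\delta\|$. With $\tilde\ell$ computed at $\theta_0$, the resolvent identity gives

$$\|\psi-\delta^T\tilde\ell\|\le C\sqrt{mv}\,\|\delta\|\,|\delta|_J. \tag{3.10}$$

Let $\Theta_m=\{\theta:|\delta|_J\le m^{5\alpha}\}$. On this set, $\|\mu\|_\infty\le\sqrt v$ and $r\le C(1+|\delta|_J)$. Take $s=1$. The functions $f,\psi,e,e'$ are $O(m^{6\alpha}\sqrt v)$ at all points where they are used, so the positivity requirements hold. By (3.7), the nonlinear terms of (3.8) sum to $\lambda^2/2$ and those of (3.9) sum to $-\lambda^2/2$, both with error $O(m^{16\alpha}\sqrt v)$. The two bounds therefore agree:

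$$\Phi(\theta)=\Psi(\theta)+\rho\mu-\tfrac12\lambda^2+o(1),\qquad\text{uniformly on }\Theta_m. \tag{3.11}$$

On $\Theta_m$, both the $L_2(\Lambda)$-norm and the supremum norm of $\psi-\delta^T\tilde\ell$ are $O(m^{10\alpha}\sqrt v)$. By (3.3) and the grid argument, $\mathbb M(\psi-\delta^T\tilde\ell)=o_P(1)$ uniformly. Combining this with (3.1), (3.7), (3.10) and (3.11), we find that uniformly on $\Theta_m$

$$\log\frac{\mathrm{pl}(\theta)}{\mathrm{pl}(\theta_0)}=\delta^TS-\tfrac12|\delta|_J^2+o_P(1)+O(\epsilon)(1+|\delta|_J). \tag{3.12}$$

*Remaining values of $\theta$.* If $\lambda\le m^{4\alpha}$, then (3.8) with $s=0$ gives $\Phi-\Psi\le Cm^{5\alpha}$.

If $\lambda>m^{4\alpha}$, take $s=m^{2\alpha}/\lambda$. Then $r\le2\lambda$, $|\psi|_n\sim\lambda$, $s\|\psi\|_\infty\to0$ and $t\sim-m^{2\alpha}\lambda$. Also $t/m\to0$, since $\lambda\le Cm\sqrt v$. Thus (3.8) applies and gives

$$\Phi-\Psi\le t+C(m^{4\alpha}+t^2/m)\le-\tfrac12m^{6\alpha}.$$

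By (3.1) and (3.7), $L(\theta)+\Psi(\theta)-\Psi(\theta_0)\le O_P(1)-cm\|\delta\|^2$. Hence the log profile likelihood ratio tends uniformly to $-\infty$ outside the set where $\lambda\le m^{4\alpha}$ and $\sqrt m\|\delta\|\le m^{3\alpha}$. By (3.10), that set is contained in $\Theta_m$.

Up to this point we have used only $\epsilon\le\epsilon_0$. Since $\epsilon\to0$, (3.12) now yields (1.3) and (1.4). Finally, if $|\delta|_J=1$, then $\|\delta^T\tilde\ell\|_\infty\le m^\alpha\|\delta\|+C\sqrt v\to0$. Lyapunov's theorem gives (1.2). ∎

### 3.2. Proof of Lemma 3.3

If $U$ is a function of the sample and $U^a$ does not depend on $X_a$, then for $p\ge2$

$$\mathrm E|U-\mathrm EU|^p\le C_p\,\mathrm E\Big(\sum_a(U-U^a)^2\Big)^{p/2}. \tag{3.13}$$

Indeed, the $a$th martingale difference of $U$ is $\mathrm E(U-U^a|\mathcal F_a)-\mathrm E(U-U^a|\mathcal F_{a-1})$. Apply Burkholder's inequality, and then the inequality of Stein (1970, Ch. IV). The latter states that $(\xi_a)\mapsto(\mathrm E(\xi_a|\mathcal F_a))$ is bounded on $L_p(\ell_2)$, for every filtration and $1<p<\infty$.

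*Step 1: a first bound on the weights.* Put $h=(I+\hat K)^{-1}K\mathbb M\in\mathbb R^n$. At the point $1-h$, the left side of (3.5) equals $h-W^{-1}(1-h)$. By strong monotonicity,

$$|w-1|_n^2\le C|h|_n^2=C(K\mathbb M)^T(I+\hat K\hat K^T)^{-1}K\mathbb M.$$

The matrix has two diagonal blocks, which are treated alike. For the $\mathcal Y$-block, condition on the $Y_j$. The vectors $x_i=(\kappa(Y_j,Z_i))_j$ are independent, with squared lengths at most $Cv$. The block of $K\mathbb M$ is $\sum_i(x_i-\mathrm Ex_i)$, and that of $\hat K\hat K^T$ is $\sum_ix_ix_i^T$.

Let $\Sigma=\sum_i\mathrm Ex_ix_i^T$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), applied after multiplying the $x_i$ by $(I+\Sigma)^{-1/2}$, gives $I+\sum_ix_ix_i^T\ge(I+\Sigma)/2$ except with probability $ne^{-c/v}$. The quadratic form is therefore conditionally $O_*(1+\mathrm{tr}\,\Sigma(I+\Sigma)^{-1})$.

Now $\Sigma$ is the Gram matrix of the functions $\kappa_{Y_j}$. Let $\Pi$ project onto the eigenspaces of $K^*K$ with eigenvalue at least one. Then

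$$\mathrm{tr}\,\Sigma(I+\Sigma)^{-1}\le\mathrm{rank}\,\Pi+\sum_j\|(I-\Pi)\kappa_{Y_j}\|^2=O_*(D),$$

by (2.5) and Rosenthal's inequality. Thus $|w-1|_n^2\le m^{2\alpha}D$ with high probability.

*Step 2: deleting an observation.* Let $w^a,\rho^a,f^a$ solve (3.4) with the $a$th equation replaced by $w_a^a=0$. They do not depend on $X_a$. Let $\Delta$ be the matrix with columns $w-w^a$, so that $\rho\phi-\rho^a\phi=(\Delta^T\phi)_a$. Subtracting the two systems gives, on the coordinates other than $a$,

$$(G^a+\hat K)_{-a,-a}\,\Delta_{-a,a}=w_a\kappa_{X_a}. \tag{3.14}$$

Here $G^a$ is the diagonal matrix of difference quotients of $-W^{-1}$ between $w$ and $w^a$. Its entries lie in $[c,C]$, so the matrix in (3.14) has a bounded inverse. By (3.2),

$$\begin{aligned}\sum_{b\ne a}\Delta_{ba}^2&\le Cw_a^2v(X_a),\\ |f(x)-f^a(x)|&\le C|w_a|\sqrt{v(x)v(X_a)}.\end{aligned} \tag{3.15}$$

In particular, $|\Delta_{ba}|\le C|w_a|v$ for $b\neq a$, and $|w_a|\le C(1+|f^a(X_a)|)$.

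Let $G=\mathrm{diag}(-(W^{-1})'(w_a))$ and $H=G+\hat K$. Then

$$H\Delta=\mathrm{diag}(G_{aa}w_a)+R,\qquad |R_{aa}|\le C|w_a|v,\qquad |R_{ba}|\le C\Delta_{ba}^2\quad(b\ne a). \tag{3.16}$$

Let $\mathcal I$ be a set of columns on which $|w_a|\le M_0$. The off-diagonal part of $R_{\mathcal I}$ has absolute column sums at most $CM_0^2v$. Its absolute row sums are at most $C\sum_{a\in\mathcal I}(\hat K\Delta)_{ba}^2\le Cv\|\Delta_{\mathcal I}\|^2$. By Schur's test its norm is at most $CM_0v\|\Delta_{\mathcal I}\|$. Hence (3.16) gives $\|\Delta_{\mathcal I}\|\le CM_0$, provided that $M_0\le c/v$.

Let $M=1+\max_a|w_a|$. By Step 1, at most $Cv^2m^{2\alpha}D$ columns have $|w_a|>c/v$. By (3.15), their off-diagonal part has Hilbert–Schmidt norm at most $CMm^\alpha(v^3D)^{1/2}$. So $\|\Delta\|\le CMm^\alpha$ with high probability.

*Step 3: a provisional assumption.* Define $\chi(x)=\mathrm E(w_a|X_a=x)-1$ and $\beta=\chi+\mathrm Ef$. Then $\mathrm E\rho=\chi\Lambda$ and $\beta=(I+K)\chi$. Thus

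$$\mathrm E\rho\phi=\langle\tilde\phi,\beta\rangle,\qquad\|\mathrm Ef\|\le\|\beta\|. \tag{3.17}$$

Until Step 7 we assume that $\|\beta\|\le1$.

By (3.13), (3.17) and Step 2, the $L_p$-norm of $f(x)$ is at most $C\sqrt v\,m^\alpha$ times that of $M$. The same holds for $f(X_a)$, as is seen by passing through $f^a$ with (3.15). For large $p$, the $L_p$-norm of $\max_a|f(X_a)|$ is therefore at most $C\sqrt v\,m^{2\alpha}$ times that of $M$. Since $M\le C(1+\max_a|f(X_a)|)$, we conclude that $M=O_*(1)$, and that $|f|\le1/2$ on the sample with high probability.

On this event $G^{1/2}=\mathrm{diag}(1+f(X_a))$, and Step 2 improves to

$$\|\Delta\|\le C,\qquad H\Delta=G^{1/2}+R,\qquad\|R\|\le Cv. \tag{3.18}$$

A second use of (3.13), (3.15) and (3.17) gives (i).

*Step 4: linearization.* On the sample,

$$\phi=H^T\tilde\phi+(I-G)\tilde\phi+K(\tilde\phi\,\mathbb M).$$

Multiply by $\Delta^T$ and use (3.18) to obtain

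$$|\Delta^T\phi-\tilde\phi|_n\le C\big(|f\tilde\phi|_n+v|\tilde\phi|_n+|K(\tilde\phi\,\mathbb M)|_n\big)=O_*(\sqrt v[\phi]). \tag{3.19}$$

The last two terms are covered by (3.3). For the first, Jensen's inequality gives $|f\tilde\phi|_n^p\le|\tilde\phi|_n^{p-1}(\sum_a\tilde\phi^2f^{2p}(X_a))^{1/2}$. Then apply Cauchy–Schwarz and the conditional form of (i).

Use (3.13) with $U=\rho\phi-\mathbb M\tilde\phi$, choosing $U^a$ so that $U-U^a=(\Delta^T\phi-\tilde\phi)_a$. This gives the first half of (ii).

*Step 5: a covariance identity.* Fix $z\in\mathcal Z$, and put

$$r_z=\|\tilde\kappa_z\|+1/(v\sqrt m),\qquad \epsilon_z=v^{3/2}r_z.$$

Then $[\kappa_z]\le Cr_z\le C\sqrt v$ and $\sqrt{v/m}\le\epsilon_z$. By (2.5),

$$m\int\epsilon_z^2\,d\eta_0(z)\le C\epsilon^2. \tag{3.20}$$

Let $\phi$ be any function on $\mathcal Y$ with $|\phi|\le2F/m$. Then $[\phi]\le C\sqrt v$ and $\|\tilde\phi\|_\infty\le Cv$. Define

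$$\xi_\phi=\rho\phi,\qquad \gamma_\phi=\phi^TH^{-1}\kappa_z,$$

and omit the subscript when $\phi=\kappa_z$. Thus $\xi=f(z)$.

Changing the signs of the $\mathcal Z$-coordinates turns $H$ into $H^T$, so the $\mathcal Y$-block of $H^{-1}$ is symmetric. Since $H+H^T=2G$, this block equals the corresponding block of $H^{-1}GH^{-T}$. By (3.18) and (3.19), $|H^{-T}\phi|_n=O_*(\sqrt v)$ and $|H^{-1}\kappa_z|_n=|H^{-T}\kappa_z|_n=O_*(r_z)$. Therefore

$$\gamma_\phi=(\Delta^T\phi)^T(\Delta^T\kappa_z)+O_*(\epsilon_z). \tag{3.21}$$

The right side is a jackknife estimate of $\mathrm{cov}(\xi_\phi,\xi)$. To find its bias, write $\Delta^T\phi=\tilde\phi+\zeta$ and $\Delta^T\kappa_z=\tilde\kappa_z+\zeta'$. By (3.19),

$$\mathrm E\gamma_\phi=\sum_a\mathrm E\big[\tilde\phi\tilde\kappa_z(X_a)+\tilde\phi(X_a)\zeta_a'+\tilde\kappa_z(X_a)\zeta_a\big]+O(\epsilon_z).$$

The variable $U^a$ of Step 4 is independent of $X_a$. Hence $\mathrm{cov}(\xi_\phi,\xi)$ satisfies the same formula, with $\tilde\phi(X_a)$ and $\tilde\kappa_z(X_a)$ centered. By (2.2), the two vectors of means have length $O(m^{-1/2})$, so centering costs $O(\sqrt{v/m})$. This proves that

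$$\mathrm E\gamma_\phi=\mathrm{cov}(\xi_\phi,\xi)+O(\epsilon_z).$$

From (3.19) and (3.21) we also have $\gamma_\phi=O_*(\sqrt v\,r_z)$ and

$$\gamma_\phi-\mathrm E\gamma_\phi=\mathbb M(\tilde\phi\tilde\kappa_z)+O_*(vr_z)=O_*(vr_z).$$

Furthermore, by Step 4 and independence,

$$\mathrm E(\xi-\mathrm E\xi)^2(\xi_\phi-\mathrm E\xi_\phi)=\mathrm E(\mathbb M\tilde\kappa_z)^2\mathbb M\tilde\phi+O(vr_z^2)=O(vr_z^2).$$

Expanding each variable about its mean, we conclude that

$$|\mathrm E(\xi\xi_\phi-\gamma_\phi)|+|\mathrm E\xi\gamma_\phi|+|\mathrm E(\xi^2-\gamma)\xi_\phi|\le C\big(\sqrt v\,|\mathrm Ef(z)|+\epsilon_z\big). \tag{3.22}$$

*Step 6: the weight of a complete observation.* Condition on $Z_1=z$. In this step, $\xi_\phi$, $\gamma_\phi$ and $H$ are computed from the sample in which $Z_1$ is replaced by an independent copy. They then have the distribution studied in Step 5. The two samples share $\rho^1$.

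By (3.14), $\rho\phi-\rho^1\phi=w_1\phi^T[(G^1+\hat K)_{-1,-1}]^{-1}\kappa_z$. By (3.2) and (3.15), the matrix in brackets differs by $O_*(v)$ in norm from the Schur complement of $H_{11}$ in $H$. The inverse of this complement is $(H^{-1})_{-1,-1}$. The resolvent identity, used twice, and the bounds on $H^{-T}\phi$ and $H^{-1}\kappa_z$ give

$$\rho\phi-\rho^1\phi=w_1\gamma_\phi+O_*(\epsilon_z).$$

By exchangeability of the $Z_i$ and (3.18), $\mathrm E(\xi_\phi-\rho^1\phi)^2\le Cv/m$. Hence, with an error of order $\epsilon_z$ in $L_2$,

$$\rho\phi\approx\xi_\phi+w_1\gamma_\phi.$$

By (3.15), $w_1=1-\xi+O_*(v)$. Taking $\phi=\kappa_z$, we obtain $f(z)\approx\xi+\gamma-\xi\gamma$. Now use $W(t)=1-t+t^2-t^3+O(t^4)$. With errors of order $\epsilon_z$, in $L_2$ and $L_1$ respectively,

$$\begin{aligned}w_1&\approx1-\xi+(\xi^2-\gamma)-(\xi^2-\gamma)\xi+2\xi\gamma,\\ w_1\,\rho\phi&\approx\xi_\phi-(\xi\xi_\phi-\gamma_\phi)+(\xi^2-\gamma)\xi_\phi-2\xi\gamma_\phi.\end{aligned}$$

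Take expectations and apply (3.22):

$$|\beta(z)|+\big|\mathrm E(w_1\rho\phi\,|\,Z_1=z)-\mathrm E\rho\phi\big|\le C\big(\sqrt v\,|\mathrm Ef(z)|+\epsilon_z\big). \tag{3.23}$$

*Step 7: removing the provisional assumption.* On $\mathcal Y$ no cancellation is needed. From $|W(t)-1+t|\le Ct^2$, (i) and (3.15) we get $|\beta(y)|\le Cv(y)$. This contributes at most $Cm^{2\alpha}\sqrt v$ to $\|\beta\|$. Together with (3.17), (3.20) and (3.23), it shows that $\|\beta\|\le1$ implies $\|\beta\|\le C\epsilon$. Choose $\epsilon_0$ so that $C\epsilon_0\le1/2$.

The argument applies, with the same constants, when $m\kappa(y,z)$ is replaced by $1+t(m\kappa(y,z)-1)$ for $0\le t\le1$. Indeed, (2.2), (2.5) and (3.2) remain valid. The norm of $\beta$ is continuous in $t$. It vanishes at $t=0$, where $w\equiv1$, and it never lies in $(1/2,1]$. Hence $\|\beta\|\le C\epsilon$ at $t=1$. This proves (i) and (ii).

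*Step 8: the gradient.* Consider one coordinate of $\theta$. Apply (3.23) with $\phi=\dot\kappa(\cdot,z)$, whose $\eta_0$-integral over $z$ vanishes. Integrating and using (3.20), we find $|\mathrm ET|\le C\epsilon\sqrt m$.

Write $T=\frac12w^TVw$, where $V$ is the symmetric matrix with off-diagonal blocks $(\dot\kappa(Y_j,Z_i))$. Deleting $X_a$ changes $T$ by

$$(\Delta^TVw)_a-\tfrac12(\Delta^TV\Delta)_{aa}.$$

Since $\dot\kappa$ integrates to zero in each variable, $(Vw)_a=\pm\rho\dot\kappa_{X_a}$. This is $O_*(\sqrt{v(X_a)})$, by (ii) and a passage through $\rho^a$. Hence $|Vw|_n+\|V\|_{HS}=O_*(m^\alpha\sqrt{mv})$. Now (3.13) and (3.18) give (iii). ∎

### 3.3. Proof of Theorem 3.2

Here $N/m^2$ may be large, but smoothness reduces the problem to a small number of moments of $\eta$. All statements below hold with probability tending to one.

Let $\mathcal V$ consist of the piecewise polynomials of a fixed degree on a grid of about $m^\alpha$ equal cubes. Choose the degree so large that every $k_\theta(y,\cdot)$ is uniformly within $N^{-5}$ of $\mathcal V$. Let $\mathcal V_0$ be the subspace with $\eta_0$-mean zero. We have $\dim\mathcal V\le Cm^\alpha$. For $h\in\mathcal V$, the lower bound on the density gives

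$$\|h\|_\infty+\|Kh\|_\infty\le Cm^{\alpha-1/2}\|h\|. \tag{3.24}$$

Define $\zeta\in\mathcal V_0$ by $\langle\zeta,h\rangle=\mathbb Mh$ for all $h\in\mathcal V$. Second moments in an orthonormal basis show that $\|\zeta\|\le m^\alpha$, and that $|\mathbb M(hh')|\le m^{2\alpha-1/2}\|h\|\|h'\|$ on $\mathcal V$.

For a probability measure $\eta$, define $x\in\mathcal V_0$ by $\langle x,h\rangle=m(\eta-\eta_0)h$ for all $h\in\mathcal V$. Then, uniformly,

$$e:=\int k_\theta(\cdot,z)\,d\eta(z)-1=\mu_\theta+K_\theta x+O(N^{-4}).$$

*The point masses.* This step is a quadratic approximation of an empirical likelihood, of the type in Hjort, McKeague and Van Keilegom (2009). For $g\in\mathcal V$ with $\|g\|_\infty\le1/2$, use $\log a\le ab-1-\log b$ with $b=1-g(Z_i)$:

$$\sum_i\log(m\eta\{Z_i\})\le-\langle x-\zeta,g\rangle+\tfrac12|g|_n^2(1+C\|g\|_\infty).$$

Take $g$ in the direction of $x-\zeta$, with norm $\min(\|x-\zeta\|,m^{5\alpha})$. This gives

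$$\sum_i\log(m\eta\{Z_i\})\le-\tfrac12\min(\|x-\zeta\|,m^{5\alpha})^2+o(1). \tag{3.25}$$

Conversely, given $x\in\mathcal V_0$ with $\|x-\zeta\|\le m^{5\alpha}$, let $g\in\mathcal V$ solve $\sum_igh(Z_i)=\langle x-\zeta,h\rangle$ for all $h\in\mathcal V$. The weights $(1+g(Z_i))/m$ form a probability measure with this $x$. It attains (3.25) up to $o(1)$.

*The reduced sample.* Put $e_0=\delta^T\ell+K_{\theta_0}x$. The functions $e$, $e^2$ and $e-e_0$ can be covered by $\exp(Cm^\alpha\log m)$ uniform balls of radius $N^{-3}$. By Bernstein's inequality, all these functions $\phi$ satisfy

$$|\mathbb M\phi|\le Cm^{2\alpha}(\|\phi\|+\|\phi\|_\infty)+N^{-1}. \tag{3.26}$$

Since $1+e\le m^\alpha$, we have $\log(1+e)\le e-e^2/(2m^\alpha)$. Therefore

$$\sum_j\log(1+e(Y_j))\le Cm^{5\alpha}-\tfrac14m^{-\alpha}\|e\|^2.$$

Let $\mathcal L(\theta,\eta)$ be the log likelihood, normalized as in $L+\Phi$. If $\mathcal L\ge-m^{6\alpha}$, then the last display, (3.1) and (3.25) imply that $\sqrt m\|\delta\|$, $\|x\|$ and $\|e\|$ are at most $m^{4\alpha}$. In general,

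$$\|e-e_0\|\le C\sqrt N\|\delta\|\big(\|\delta\|+\|x\|/\sqrt m\big)+N^{-3}.$$

By the projection property of $\tilde\ell$,

$$N\|\delta\|^2/B\le|\delta|_J^2\le Cm\|\delta\|^2+\|x\|^2+\|e_0\|^2.$$

Together these show that $\mathcal L\ge-m^{6\alpha}$ implies

$$\sqrt N\|\delta\|+\|x\|+\|e_0\|\le\tfrac12m^{5\alpha}. \tag{3.27}$$

On the set (3.27), $\|e\|_\infty+\|e_0\|_\infty\le Cm^{6\alpha-1/2}$ and $\|e-e_0\|\le Cm^{10\alpha-1/2}$. Expand the logarithms and use (3.1), (3.25) and (3.26). Uniformly on this set, the supremum of $\mathcal L$ over the measures with a given $x$ is

$$\delta^TS_C-\tfrac12m\,\delta^TI_C\delta+\mathbb M(x+e_0)-\tfrac12\|x+e_0\|^2-\tfrac12\|\zeta\|^2+o_P(1).$$

The maximum of this quadratic over $x\in\mathcal V_0$ is $b+\delta^TS^*-\frac12\delta^TJ^*\delta$, where $b\ge-m^{2\alpha}$ is free of $\theta$. Here $S^*$ and $J^*$ are given by (2.3) with $\tilde\ell$ replaced by $\ell^*$, the residual of $\ell$ after projection on $\{x+K_{\theta_0}x:x\in\mathcal V_0\}$.

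On $\mathcal Z$ we have $\tilde\ell=K_{\theta_0}\tilde\ell$, which is uniformly within $CN^{-4}$ of $\mathcal V_0$. Thus $\|\ell^*-\tilde\ell\|\le N^{-3}$, and the stars may be dropped.

For bounded $|\delta|_J$, the maximizing $x$ has $\|x+e_0\|=O_P(\sqrt{\dim\mathcal V})$ and so satisfies (3.27). This proves (1.3). Since $\mathcal L<-m^{6\alpha}$ off the set (3.27), we also obtain (1.4). By (3.24), $\|\delta^T\ell^*\|_\infty\to0$ when $|\delta|_J=1$, and Lyapunov's theorem gives (1.2). ∎

## 4. EXAMPLES

The first two examples apply Theorem 3.1. The last two show that its conditions on the sample sizes cannot be dropped.

### 4.1. Smooth Covariate Effects

Let $\mathcal Z=[0,1]^r$, let (A) and (B) hold, and let the $z$-derivatives of $k_\theta$ up to order $s\ge1$ be bounded by $CF$. The distribution $\eta_0$ is arbitrary. Condition (C) holds for every $\mathcal Z^+$.

Approximate $k_\theta$ by Taylor polynomials on $l^r$ cubes. Then (2.4) gives $D\le Cl^r+C(N/m)l^{-2s}$, whence $D\le C(N/m)^{r/(2s+r)}$. Theorem 3.1 applies if

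$$N=o\big(m^{(12s+7r)/(6s+4r)}\big).$$

The exponent increases to $2$ as $s\to\infty$.

### 4.2. Logistic Regression With a Surrogate

Return to the example of Section 1. Let $\mathcal Z$ be a compact interval and $\eta_0$ a fixed nondegenerate distribution. Suppose that the error variance of the surrogate is bounded away from zero on $\Theta$. We show that (1.2)–(1.4) hold whenever $m\le N\le m^{2-\tau}$.

Let $y_2$ denote the surrogate. For every $\varepsilon>0$ there is a ball around $\theta_0$ on which $k_\theta$, and each of its derivatives in $(\theta,z)$, is bounded by a multiple of $\exp(\varepsilon y_2^2)$. For small $\varepsilon$ this envelope has the required moments. Nondegeneracy of $\eta_0$ gives the lower bound in (A). Thus Section 4.1 applies on this ball.

Outside the ball, $L\le-cm$ with probability tending to one. The functions $\log\int k_\theta\,d\eta$ have nonpositive means, and they and their $y_2$-derivatives are bounded by $C(1+y_2^2)$. Since $Q$ has Gaussian tails, they form a Donsker class (Van der Vaart and Wellner, 1996, Corollary 2.7.4). Hence $\sup_\theta\Phi(\theta)\le O_P(\sqrt N)=o_P(m)$. By Lemma 3.3,

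$$\Phi(\theta_0)=\Psi(\theta_0)\ge\sum_i\log w_i-\rho1_{\mathcal Y}=o_P(m).$$

So (1.4) holds on all of $\Theta$.

### 4.3. Many Weak Measurements

**Theorem 4.1.** *Suppose that $\liminf N/m^{7/4}>0$ and $N\le m^{2-\tau}$. For every sufficiently small $b>0$ there is a sequence of models satisfying (A)–(C), with $p_\theta=q_\theta$, $d=1$, $F\equiv2$, $J\sim N/2$ and $N^3D/m^6\le Cb^2+o(1)$, such that for every choice of $\mathcal Z^+$*

$$\sqrt N(\hat\theta-\theta_0)\rightsquigarrow N(b,2),\qquad 2\log\frac{\mathrm{pl}(\hat\theta)}{\mathrm{pl}(\theta_0)}\rightsquigarrow\chi_1^2(b^2/2).$$

*Here $b^2/2$ is the noncentrality parameter.*

Thus, throughout this range, the limit zero in Theorem 3.1 cannot be replaced by any positive constant. Passing to subsequences, we also see the following. For $m\le N\le m^{2-\tau}$, the chi-squared limit holds for all sequences of models satisfying (A)–(C) if and only if $m/N^{4/7}\to\infty$.

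**Proof.** Put $\sigma=N/(16m^2)$, and define $\pi\le1/2$ by $\sigma^2\sqrt{m\pi(1-\pi)}=b$. Let $z=(l,s)$. Under $\eta_0$, the label $l$ is uniform on $\{1,\dots,m^3\}$. Independently, $s$ equals $\pm1$ with probability $\pi/2$ each, and zero otherwise. Put

$$h(z)=(s^2-\pi)/\sqrt{m\pi(1-\pi)},$$

so that $\|h\|=1$ and $\|h\|_\infty\le\sigma^2/b$.

Let $y=(y_0,\dots,y_{m^3})$ be a vector of signs, and let $Q$ be the uniform distribution. Take $\theta_0=0$, $\Theta=[-1/4,1/4]$, and the $Q$-density

$$k_\theta(y,z)=1+\tfrac14sy_l+y_0\big(\theta+mh(z)/\sqrt N\big).$$

For large $m$ this lies in $[1/4,7/4]$. Conditions (A)–(C) follow, the lower bound in (A) by Pinsker's inequality. By (2.4), $D\le2+m\pi\sigma$. Hence $v^3D\le Cb^2+o(1)$, and $\epsilon\le\epsilon_0$ for small $b$.

Put $g(y)=y_0/\sqrt N$. Then $\mu_\theta=\sqrt N\theta g$, and $\kappa$ is free of $\theta$. Since $Kh=g$ and $Kg=-h$, we have $\tilde g=(g-h)/2$ and $J=N/2+O(m)$. Put $x=\rho g$ and $x'=\rho h$. Both are $O_P(1)$, by Lemma 3.3.

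By (3.11), the log profile likelihood ratio is $\sqrt N\theta x-N\theta^2/4+o_P(1)$ uniformly on $\Theta_m$. It tends to $-\infty$ off $\Theta_m$. It is therefore enough to prove that $2x\rightsquigarrow N(b,2)$.

With probability tending to one the labels $l_i$ are distinct. The nonzero columns of the matrix $\Gamma=(s_iY_{j,l_i}/(4m))_{j,i}$ then consist of independent signs, divided by $4m$ and independent of $g$. The standard covariance bound for sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1) gives

$$\|\Gamma^T\Gamma-\sigma\,\mathrm{diag}(s_i^2)\|=O_P(\sqrt{Nm}/m^2).$$

By second moments, $\Gamma^Tg$ and $g^T\Gamma1$ are $O_P(m^{-1/2})$.

In the rest of the proof, $w=(w_i)_{i\le m}$ and vector remainders are measured in Euclidean norm. Equations (3.6) read

$$1/u=1+\Gamma w+x'g,\qquad 1/w=1+\nu-\Gamma^Tu-xh.$$

Here $\nu=-\rho1_{\mathcal Y}/m$. It is $O_P(m^{-1/2})$ by Lemma 3.3, because $\|\tilde1_{\mathcal Y}\|^2=mN/n$. By part (i) of the lemma, $\sum_jf(Y_j)^4=o_P(1)$. Thus $u=1-\Gamma w-x'g+o_P(1)$.

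Multiply this by $g^T$ and by $\Gamma^T$, and use $|w-1|_n=o_P(\sqrt m)$. With $\xi=\Gamma^T1$, we find

$$x=\mathbb Mg-x'+o_P(1),\qquad \Gamma^Tu=\xi-\sigma\,\mathrm{diag}(s_i^2)w+o_P(1). \tag{4.1}$$

Let $\omega_\sigma(t)$ be the positive root of $1/\omega-\sigma\omega=1-t$. Its derivative tends to one as $(\sigma,t)\to0$. Since $\max_i|\xi_i|=o_P(1)$, the equation for $1/w$ gives

$$w=\big(\omega_{\sigma s_i^2}(\xi_i)\big)_i+xh-\nu+o_P(1).$$

Take the inner product with $h$, and use $|h|_n^2\to1$:

$$x'=\mathbb Mh+x+\sum_{i:s_i\ne0}h(Z_i)\big(\omega_\sigma(\xi_i)-1\big)+o_P(1). \tag{4.2}$$

Solving the quadratic equation near the origin gives

$$\begin{aligned}\omega_\sigma(t)-1={}&t+(t^2-\sigma)+(t^3-3\sigma t)\\&+(t^4-6\sigma t^2+2\sigma^2)+O\big((|t|+\sqrt\sigma)^5\big).\end{aligned}$$

Given the covariates, the $\xi_i$ in (4.2) are independent and symmetric, with variance $\sigma$ and fourth moment $3\sigma^2(1+o(1))$. The polynomial thus has mean $-\sigma^2(1+o(1))$ and variance $O(\sigma)$. The remainder bound has mean $O(\sigma^{5/2})$.

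Since $\sum_{i:s_i\ne0}h(Z_i)=(1+o_P(1))\,b/\sigma^2$, the sum in (4.2) tends to $-b$ in probability. Now (4.1) and (4.2) give

$$2x=\mathbb Mg-\mathbb Mh+b+o_P(1)\rightsquigarrow N(b,2).\qquad∎$$

### 4.4. The Square Root Barrier

Smoothness alone cannot carry the expansion to $N=m^2$. Let $p_\theta$ be the $N(\theta,1)$ density and $q_\theta$ the $N(\theta^2,1)$ density, both free of $z$. Take $\theta_0=0$ and $N=m^2$. Conditions (A)–(C) hold, and $D\le1$. With $G_1$ and $G_2$ independent standard normal variables,

$$\log\frac{\mathrm{pl}(t/\sqrt m)}{\mathrm{pl}(0)}=tG_1-\tfrac12t^2+t^2G_2-\tfrac12t^4.$$

So (1.3) fails. This obstruction is familiar from parametric estimation with several rates (Antoine and Renault, 2012). In Theorem 3.2 it is excluded by the condition on $J$.

## 5. DISCUSSION

Under our conditions, profile likelihood inference remains asymptotically valid for validation samples far smaller than those covered by fixed-fraction theory. The user need not know the rates at which the components of $\theta$ are estimated, because the likelihood ratio statistic normalizes itself. The failure in Theorem 4.1 cannot be seen from the shape of the graph. There the log profile likelihood is still asymptotically a parabola with the efficient curvature, and only its top is displaced.

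The sharpness of $4/7$ is a statement about uniform validity, since the models of Theorem 4.1 change with $m$. The exponents of Section 4.1 for finite smoothness are sufficient, and we have not shown them to be necessary. We have not determined whether $N^\tau$ in Theorem 3.2 can be replaced by a power of $\log N$. Nor have we treated retrospective sampling, or validation samples selected on the basis of the response.

## REFERENCES

[1] Antoine, B. and Renault, E. (2012). Efficient minimum distance estimation with multiple rates of convergence. *Journal of Econometrics* **170**, 350–367.

[2] Breslow, N., McNeney, B. and Wellner, J.A. (2003). Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. *Annals of Statistics* **31**, 1110–1139.

[3] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* **9**, 586–596.

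[4] El Karoui, N., Bean, D., Bickel, P.J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

[5] Hirose, Y. (2016). On differentiability of implicitly defined function in semi-parametric profile likelihood estimation. *Bernoulli* **22**, 589–614.

[6] Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics* **37**, 1079–1111.

[7] Lindsay, B.G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics* **11**, 86–94.

[8] Murphy, S.A. and Van der Vaart, A.W. (2000). On profile likelihood. *Journal of the American Statistical Association* **95**, 449–485.

[9] Murphy, S.A. and Van der Vaart, A.W. (2001). Semiparametric mixtures in case-control studies. *Journal of Multivariate Analysis* **79**, 1–32.

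[10] Newey, W.K. and Smith, R.J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

[11] Owen, A.B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

[12] Roeder, K., Carroll, R.J. and Lindsay, B.G. (1996). A semiparametric mixture approach to case-control studies with errors in covariables. *Journal of the American Statistical Association* **91**, 722–732.

[13] Song, R., Zhou, H. and Kosorok, M.R. (2009). A note on semiparametric efficient inference for two-stage outcome-dependent sampling with a continuous outcome. *Biometrika* **96**, 221–228.

[14] Stein, E.M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, Princeton.

[15] Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

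[16] Van der Vaart, A.W. (1994). Maximum likelihood estimation with partially censored data. *Annals of Statistics* **22**, 1896–1916.

[17] Van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[18] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

[19] Zhang, T. (2005). Learning bounds for kernel regression using effective data dimensionality. *Neural Computation* **17**, 2077–2098.

[20] Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. *Information and Inference* **12**, 2066–2159.
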